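# Low-Degree Limits of Covariate-Assisted Network Modeling with Mismatched Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the covariate-assisted latent space model of Zhao and Niu, the latent positions of $n$ nodes are a linear function of $s_b$ out of $p$ covariates, except at $s_x$ mismatched nodes. Their posterior contraction rate depends on the sum $s_b+s_x$. We find a computational obstruction that depends on the product $s_bs_x$.

For bounded latent positions and bounded, well-conditioned covariates, a convex program is consistent when $s_bs_x\ll n$ and the number of edges is much larger than $s_b^2\log(np)$. Our main lower bound concerns estimators that use the network arbitrarily and are polynomials of degree $n^\eta$ in the covariates, for a small $\eta>0$. Let $s_b=n^a$ with $0<a<1/2$, $s_x=n^{1-c}$ and $s_b^2\le p\le n^{O(1)}$. For binary, well-conditioned covariates these estimators need $\min\{n,\ s_b^2+s_b^4s_x^2/n^2\}$ edges, up to arbitrarily small powers of $n$. If entries may be as large as an arbitrarily small power of $n$, a layered construction raises the exponent to at least $\min\{1,4a^2/(3c)\}$ for $c<a$. When $c\le4a^2/3$, there are designs on which these estimators do asymptotically no better than an estimator that ignores the covariates, at every network density. Under a subexponential hardness assumption for learning parity with noise, an analogous statement holds for all polynomial-time clustering algorithms, with $p=n^{o(1)}$ and a mismatched fraction $\exp(-\log^{\Omega(1)}n)$.

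## 1 Introduction

Networks are often recorded together with attributes of their nodes. These attributes matter most when the network is sparse, since a node with few links says little about its own latent position. Methods that combine the two sources include covariate-assisted spectral clustering (Binkiewicz et al., 2017), joint latent space models (Zhang et al., 2022), and joint models with covariate selection (Crenshaw et al., 2026).

Zhao and Niu (2025) allow the two sources to disagree. In their model, the $d$-dimensional latent positions are a linear function of $s_b$ covariates at all but $s_x$ nodes. Let $m$ denote the order of the expected number of edges. Under boundedness, centering and eigenvalue conditions, they obtain the mean squared error

$$\frac{(1+s_b+s_x)\,d\log(np)}{m}\tag{1}$$

for the log-odds of the links. This can vanish with far fewer edges than nodes. The guarantee is for an exact fractional posterior, whereas their computations use variational approximations. We ask how far it can be extended to efficient estimators.

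Two obstacles appear. The first is a quadratic cost in $s_b$, familiar from sparse principal component analysis (Berthet and Rigollet, 2013). The second comes from the mismatched nodes. When $s_bs_x\gg n$, these nodes can carry almost all the variance of the relevant linear combination, although every covariate is bounded. The design then looks well conditioned, while on the matched nodes the signal lies in a direction of very small variance.

Table 1 summarizes the results. The lower bound uses the exponent

$$\psi=\max_{L\ge0}\psi_L,\qquad \psi_L=2^{L+1}a-\tfrac23(4^L-1)c,\tag{2}$$

where $L$ ranges over the integers.

| Regime | Exhaustive search | Polynomial-time upper bound | Low-degree lower bound |
|---|---|---|---|
| $c>a$, so $s_bs_x\ll n$ | $a$ | $2a$ | $2a$ |
| $c<a$ and $\psi<1$ | $a$ | $1$ | $\psi>2a$ |
| $\psi\ge1$, for example $c\le 4a^2/3$ | $a$ | $1$ | $1$ |

*Table 1. Bounds on $\log m/\log n$ for consistent estimation with two communities. Here $s_b=n^a$, $0<a<1/2$, $s_x=n^{1-c}$, $c>0$ and $s_b^2\le p\le n^{O(1)}$. Designs are well conditioned, with entries bounded by an arbitrarily small power of $n$. The upper bound $1$ uses the network alone (Ma et al., 2020).*

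The closest earlier lower bounds concern regression and subspace recovery. Kelner et al. (2024) and Buhai et al. (2024) hide a sparse regression in a direction of small variance. Diakonikolas et al. (2019) use outliers to match three moments, and Brennan and Bresler (2020) and Liu and Novikov (2024) treat robust sparse regression. Mao and Wein (2021) find the low-degree threshold for a sparse vector planted in a subspace. Adil et al. (2026) give low-degree bounds for ill-conditioned robust regression. Our one-layer design is a sparse Boolean analogue of these constructions, whose sample-size bounds are fixed powers of the sparsity or dimension. Daniely (2016) obtains superpolynomial hardness for learning halfspaces, but with an error fraction that decays more slowly than any power of the dimension.

Our main contribution is to multiply such designs together. Each further layer nearly squares the number of rows that can be hidden, at the cost of taking the square root of the mismatched fraction. This gives arbitrarily large powers of $s_b$ while the mismatched fraction remains polynomially small. The idea resembles the composition of local pseudorandom generators (Applebaum et al., 2008). The resulting bounds are unconditional, concern estimation risk directly, and allow unlimited computation on the network. To our knowledge, no computational lower bound has been published for this model.

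Section 2 presents the model and the hard designs, and Section 3 states the results. Section 4 describes the convex program, and Section 5 discusses what remains open. All proofs are in the Appendix.

**Notation.** We write $A'$ for the transpose, $\|A\|_F$ for the Frobenius norm and $\|A\|_1$ for the sum of absolute entries. The number of nonzero rows of $A$ is $\|A\|_{2,0}$. The indicator vector of a set $S$ is $\mathbf 1_S$. The letter $C$ denotes constants that may change from line to line, and $a_n\ll b_n$ means $a_n/b_n\to0$.

## 2 Covariate-Assisted Latent Space Model

### 2.1 Model and estimators

We observe a design $Z\in\mathbb R^{n\times p}$ with rows $z_i'$ and, for $i<j$, independent links

$$Y_{ij}\sim\text{Bernoulli}(\text{logistic}(\Theta_{ij})),\qquad\Theta_{ij}=\beta+x_i'x_j,\qquad\beta\le0.$$

The matrix $X\in\mathbb R^{n\times d}$ with rows $x_i'$ satisfies, for some $B\in\mathbb R^{p\times d}$,

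$$\|B\|_{2,0}\le s_b,\qquad\|X-ZB\|_{2,0}\le s_x.\tag{3}$$

We assume $s_b\ge1$, put $m=n^2e^\beta$, and use the loss

$$\text{Err}(\hat\Theta)=\binom n2^{-1}\sum_{i<j}(\hat\Theta_{ij}-\Theta_{ij})^2.$$

All lower bounds are proved in the *two-community case*: $d=1$, $X=x\in\{\pm1\}^n$, and $\beta$ is known. In this case the constant estimator $\hat\Theta_{ij}=\beta$ has loss exactly $1$.

An estimator has *degree $D$* if, for each fixed $Y$, every $\hat\Theta_{ij}(Y,Z)$ is a polynomial of degree at most $D$ in the entries of $Z$. This class contains the usual low-degree estimators (Schramm and Wein, 2022), which must be polynomials in $Y$ as well.

### 2.2 Hard designs

For odd $K$ and $100/K\le\varepsilon\le1/2$, Lemma A.2 provides a law $\nu_{K,\varepsilon}$ on $\{\pm1\}^K$ with two properties. Any three coordinates are independent fair signs. Nevertheless, the coordinates sum to exactly $1$ with probability at least $1-\varepsilon$.

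Fix $L\ge1$, $\varepsilon>0$ and sizes $N_1,\dots,N_L$. Put $\varepsilon_l=\varepsilon^{2^{L-l}}$ and $N=N_L\le n$. All random choices below are independent.

1. Let $K_1=s$ be the largest odd integer at most $s_b$, and let $S$ be a uniform $s$-subset of $[p]$. Each row of $A_1\in\{\pm1\}^{N_1\times p}$ has law $\nu_{s,\varepsilon_1}$ on $S$ and consists of fair signs off $S$.
2. For $2\le l\le L$, take an odd $K_l\in[100/\varepsilon_l,200/\varepsilon_l]$. Split $[N_{l-1}]$ into $K_l$ equal groups. Each row of $A_l\in\{0,\pm1\}^{N_l\times N_{l-1}}$ has one nonzero entry per group, at a uniform position. Its vector of nonzero entries has law $\nu_{K_l,\varepsilon_l}$.
3. For $\xi\in\{\pm1\}^N$, set
$$U_l=(K_2\cdots K_l)^{-1/2}A_l\cdots A_1,\qquad V=\text{diag}(\xi)\,U_L.$$
4. Divide the nodes as evenly as possible into $N$ types. A node of type $u$ receives the label $\xi_u$ and the $u$th row of $V$.

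Most entries of $A_1\mathbf 1_S$ equal $1$, as do most row sums of the later matrices. Hence $b=(K_2\cdots K_L)^{1/2}\mathbf 1_S$ satisfies $z_i'b=x_i$ at most nodes.

The case $L=0$ has a single layer and no mismatch. Let $s$ be the largest perfect square at most $s_b$. In step 1, replace $\nu_{s,\varepsilon_1}$ by the uniform law on sign vectors with sum $\sqrt s$. Take $N=N_1$, $V=\text{diag}(\xi)A_1$ and $b=\mathbf 1_S/\sqrt s$, and apply step 4.

## 3 Theoretical Results

We first give a statistical benchmark and a polynomial-time upper bound, and then turn to lower bounds.

**Assumption 1 (Bounded positions).** $\max_i\|x_i\|_2\le\kappa$ for a constant $\kappa\ge1$.

**Assumption 2 (Design).** All entries satisfy $|Z_{ij}|\le\Lambda$, where $\Lambda\ge1$. Every $b$ with at most $s_b$ nonzero entries satisfies
$$\tfrac12n\|b\|_2^2\le\|Zb\|_2^2\le2n\|b\|_2^2.$$

Let $\mathcal M(s_b,s_x,\Lambda)$ be the set of pairs $(Z,X)$ satisfying (3) and both assumptions.

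Zhao and Niu require the coefficients to be polynomially bounded in $p$, and all our hard instances have this property. Their eigenvalue condition is homogeneous, so it can be read as a condition on all vectors $b$. The designs of Theorem 3.3 satisfy this stronger condition when $p=s_b^2$.

**Proposition 3.1 (Statistical benchmark).** *In the two-community case, assume (3) and $m\ge s_b\log(np)$. For any design, an exhaustive search attains, with probability at least $1-1/n$,*
$$\text{Err}(\hat\Theta)\le C\left\{\frac{s_x}{n}+\sqrt{\frac{s_b\log(np)}m}\right\}.$$

This routine bound shows that the obstacles below are computational.

**Theorem 3.2 (Upper bound).** *Let $(Z,X)\in\mathcal M(s_b,s_x,\Lambda)$, with any $d$. Suppose $\Lambda^2s_bs_x\le n/4$ and $m\ge\log(np)$. With probability at least $1-1/n-2e^{-m/C}$, the estimator of Section 4 satisfies*
$$\text{Err}(\hat\Theta)\le C\Lambda^2\left\{\frac{s_bs_x}{n}+\sqrt{\frac{s_b^2\log(np)}m}\right\},$$
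*where $C$ depends only on $\kappa$.*

The next theorem is the main result.

**Theorem 3.3 (Low-degree lower bound).** *Fix $0<a<1/2$, $c>0$, $\delta>0$, and an integer $L\ge0$ such that $L=0$ or $2^{L-1}c<a$. Let $s_b=\lfloor n^a\rfloor$, $s_x=\lfloor n^{1-c}\rfloor$ and $s_b^2\le p\le n^{O(1)}$. Put $\Lambda=1$ if $L\le1$ and $\Lambda=n^\delta$ otherwise. There is $\eta>0$ such that the following hold in the two-community case, uniformly over estimators of degree $D=\lfloor n^\eta\rfloor$.*

*(i) There is a prior supported on $\mathcal M(s_b,s_x,\Lambda)$ under which*
$$\mathbf E\,\text{Err}(\hat\Theta)\ge1-o(1)\qquad\text{whenever}\qquad m\le n^{\min\{1,\psi_L\}-\delta}.$$

*(ii) Suppose $\psi_L>1$. There are laws $Q$ and $\Pi_x$, $x\in\{\pm1\}^n$, on designs, with $(Z,x)\in\mathcal M(s_b,s_x,\Lambda)$ almost surely under $\Pi_x$, that have the following property. Uniformly in $x$ and $\beta$,*
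$$\mathbf E_{Z\sim\Pi_x}\mathbf E_Y\,\text{Err}(\hat\Theta)\ge(1-o(1))\,\mathbf E_Y\,\text{Err}(\bar\Theta),$$
*where $\bar\Theta(Y)=\mathbf E_{Z\sim Q}\hat\Theta(Y,Z)$ uses the network alone.*

Part (i) says that low-degree estimators do asymptotically no better than a constant. Part (ii) holds at every network density. For any prior on the labels, it shows that the covariates do not improve even the leading constant of the network-only Bayes risk.

To interpret the exponent, note that $\psi_0=2a$, $\psi_1=4a-2c$, and

$$\psi_L-\psi_{L-1}=2^L(a-2^{L-1}c).$$

So $\psi$ is attained at an admissible $L$, and $\psi>2a$ exactly when $c<a$. For $c>a$, Theorems 3.2 and 3.3 give the same exponent $2a$. For $c<a$, that exponent is already insufficient for low-degree estimators on binary designs. In this sense, the mismatched nodes begin to cost extra edges at $s_bs_x=n$.

For example, take $s_b=n^{0.4}$, $s_x=n^{0.75}$, $p=n^{0.8}$ and $m=n^{0.9}$. The rate (1) is of order $n^{-0.15}\log n$. But $\psi_1=1.1$, so low-degree estimators have risk at least $1-o(1)$ under a prior on binary designs.

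More layers give the following.

**Corollary 3.4 (Polynomially small mismatch).** *If $0<c<a<1/2$, then $\psi\ge\frac{4a^2}{3c}+\frac{2c}3$. In particular, Theorem 3.3(ii) applies for some $L$ whenever $0<c\le4a^2/3$.*

Thus $n^{0.1}$ relevant covariates can be useless to low-degree estimators even though they determine all but an $n^{-0.01}$ fraction of the labels exactly.

Our last result covers all polynomial-time algorithms, with more mismatched nodes and under a cryptographic assumption.

**Assumption 3 (Learning parity with noise).** There are $\gamma>1/2$ and $\rho\in(0,1/2)$ with the following property. Let $S$ be a uniform subset of $[k]$. Draw independent samples $(u,e\prod_{j\in S}u_j)$, where $u$ is uniform on $\{\pm1\}^k$ and $e$ is an independent sign equal to $-1$ with probability $\rho$. Circuits of size $2^{k^\gamma}$ distinguish such samples from uniform ones with advantage $o(1)$.

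Assumptions of this form are used by Yu and Zhang (2016). For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(k/\log k)}$. Let $\text{Mis}(\hat x)$ be the number of misclustered nodes, minimized over a global sign.

**Theorem 3.5 (Community detection).** *Under Assumption 3, there are $\eta>0$, $p=n^{o(1)}$ and laws $\Pi_x$ on binary designs such that*
$$(Z,x)\in\mathcal M\big(p,\ ne^{-(\log n)^\eta},\ 1\big)$$
*with probability $1-o(1)$, and the following holds. For every randomized polynomial-time algorithm $\hat x(Y,Z)$ there is a randomized polynomial-time algorithm $\tilde x(Y)$ with*
$$\sup_{x,\beta,t}\left|\mathbf P_{Z\sim\Pi_x}\{\text{Mis}(\hat x)\le t\}-\mathbf P\{\text{Mis}(\tilde x)\le t\}\right|\to0.$$

The proof adapts Daniely's (2016) representation of a majority of parities by a polynomial. The theorem covers any variational method and clustering step run in polynomial time.

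For instance, take uniform labels and $e^\beta=1/n$. The network is within total variation $o(1)$ of a block model with link probabilities $e^{\pm1}/n$. Since $(e-e^{-1})^2<2(e+e^{-1})$, the network alone permits no correlated recovery (Mossel et al., 2015). Every polynomial-time algorithm therefore misclusters a fraction $1/2-o_P(1)$ of the nodes, although (1) tends to zero.

## 4 Computation

The estimator of Theorem 3.2 replaces $BB'$ by a matrix in an $\ell_1$ ball. It also limits the curvature of the likelihood, so that large fitted values at mismatched nodes cost only quadratically.

Let $\hat\beta$ be the logarithm of the observed edge density; for an empty network, output anything. Put $R=\kappa^2+2$ and $I=[\hat\beta-2R,\hat\beta+2R]$. Let $\phi(t)=\log(1+e^t)$ on $I$, and extend $\phi$ on each side by its second-order Taylor polynomial at the endpoint. Minimize

$$\sum_{i<j}\left\{\phi(\mu+z_i'Mz_j)-Y_{ij}(\mu+z_i'Mz_j)\right\}\quad\text{subject to}\quad|\mu-\hat\beta|\le R,\quad\|M\|_1\le4\kappa^2s_b\tag{4}$$

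to additive accuracy $1$, and return $\hat\Theta_{ij}=\hat\mu+z_i'\hat Mz_j$.

The objective is smooth and convex, so the Frank–Wolfe method solves (4) in time polynomial in $n$, $p$ and $\Lambda$. The procedure uses $\kappa$ and $s_b$. It does not use $d$, $\beta$ or $s_x$.

## 5 Discussions

Two gaps remain. First, we do not know the correct exponent in the middle row of Table 1. A better construction might make the covariates useless as soon as $s_bs_x\ge n^{1+\delta}$.

Second, Theorem 3.3 concerns polynomials, while Theorem 3.2 uses a convex program. Low-degree bounds are only evidence about general algorithms, and Jia and Vijayaraghavan (2026) give a subspace problem on which they mislead. Our noiseless design with $L=0$ satisfies linear equations modulo $\sqrt s$, so it is informative about general algorithms only for large $p$. It would be valuable to prove Theorem 3.5 with a polynomially small mismatched fraction.

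## A Appendix

### A.1 Proof of Proposition 3.1

Write $\mathbf EY_{ij}=\bar q+q_0x_ix_j$, where $q_0\asymp e^\beta$. Let $\mathcal N$ be the set of vectors $\text{sign}(Zb)$ with $b$ being $s_b$-sparse, where $\text{sign}(0)=1$. By Sauer's lemma, $|\mathcal N|\le\{p(n+1)\}^{s_b}$. Some member of $\mathcal N$ differs from $x$ in at most $s_x$ places.

Let $\hat x$ maximize $\sum_{i<j}(Y_{ij}-\bar q)u_iu_j$ over $u\in\mathcal N$. By Bernstein's inequality, with probability at least $1-1/n$ all these sums are within $C\sqrt{ms_b\log(np)}$ of their means. Hence

$$q_0\sum_{i<j}(1-x_ix_j\hat x_i\hat x_j)\le2q_0ns_x+C\sqrt{ms_b\log(np)}.$$

Take $\hat\Theta_{ij}=\beta+\hat x_i\hat x_j$ and divide by $q_0n^2\asymp m$. ∎

### A.2 Proof of Theorem 3.2

**Approximation error.** Every row satisfies $\|B'z_i\|_2\le\Lambda\sqrt{s_b}\|B\|_F$. Separating matched from mismatched rows gives

$$\tfrac n2\|B\|_F^2\le\|ZB\|_F^2\le n\kappa^2+\Lambda^2s_bs_x\|B\|_F^2.$$

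Thus $\|B\|_F\le2\kappa$. It follows that

$$\|BB'\|_1\le4\kappa^2s_b,\qquad\|ZB\|_F\le3\kappa\sqrt n,\qquad\|X-ZB\|_F\le3\kappa\Lambda\sqrt{s_bs_x}.$$

Consequently,

$$\|XX'-ZBB'Z'\|_F^2\le(\|X\|_F+\|ZB\|_F)^2\|X-ZB\|_F^2\le Cn\Lambda^2s_bs_x.\tag{A.1}$$

**Stochastic error.** Each $P_{ij}=\mathbf EY_{ij}$ lies between $e^{\beta-\kappa^2}/2$ and $e^{\beta+\kappa^2}$. By Chernoff's bound, $|\hat\beta-\beta|\le R$ with probability at least $1-2e^{-m/C}$. On this event $(\beta,BB')$ is feasible, $\phi'(\Theta_{ij})=P_{ij}$, and $\phi''\asymp e^\beta$ on the whole line.

Bernstein's inequality and a union bound give, with probability at least $1-1/n$,

$$\Big|\sum_{i<j}(Y_{ij}-P_{ij})\Big|+\max_{u,v}\Big|\sum_{i<j}(Y_{ij}-P_{ij})Z_{iu}Z_{jv}\Big|\le C\Lambda^2\sqrt{m\log(np)}.\tag{A.2}$$

**Combining the bounds.** Write $T_{ij}=\mu+z_i'Mz_j$. Up to a constant, the objective in (4) is

$$\sum_{i<j}\left\{\phi(T_{ij})-\phi(\Theta_{ij})-P_{ij}(T_{ij}-\Theta_{ij})\right\}-\sum_{i<j}(Y_{ij}-P_{ij})T_{ij}.$$

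The first sum is of order $e^\beta\sum_{i<j}(T_{ij}-\Theta_{ij})^2$. Compare $(\hat\mu,\hat M)$ with $(\beta,BB')$ and use (A.1) and (A.2):

$$m\,\text{Err}(\hat\Theta)\le C\left\{e^\beta n\Lambda^2s_bs_x+\Lambda^2s_b\sqrt{m\log(np)}+1\right\}.$$

Dividing by $m$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

Decreasing $\delta$ strengthens the theorem, so assume $\delta<a$. Constants may depend on all fixed parameters.

**Choice of parameters.** For $L=0$, take $N\asymp n^\alpha$ with $2a<\alpha<\min\{1,4a\}$.

For $L\ge1$, consider the recursion $\alpha_0=2a$ and $\alpha_l=2(\alpha_{l-1}-2^{L-l}c)$. It gives $\alpha_L=\psi_L$. Since $2^{L-1}c<a$, it also gives $\alpha_l>2a$ for $l\ge1$.

Fix any $\alpha\in(2a,\psi_L)$ and put $N_0=s^2$. By continuity, we can take $\varepsilon=n^{-c'}$ with $c'$ slightly above $c$, and polynomial sizes $N_l$ with $N_L\asymp n^\alpha$, such that

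$$\varepsilon_1\ge n^{-a+\Omega(1)},\qquad n^{2a+\Omega(1)}\le N_l\le n^{-\Omega(1)}(\varepsilon_lN_{l-1})^2\quad(1\le l\le L).\tag{A.3}$$

For $l\ge2$, round $N_{l-1}$ to a multiple of $K_l$. By (A.3), $N_l\varepsilon_l^2\ge1$ and $K_l\le\sqrt{N_{l-1}}$, and Lemma A.2 applies in every layer.

For part (ii), take $\alpha=1$ and $N=n$. For part (i), take $\alpha<\min\{1,\psi_L\}$ within $\delta/2$ of this minimum. Thus, in part (i), $m\le Nn^{-\delta/2}$ for every $L\ge0$. In both parts each type contains $(1+o(1))n/N$ nodes.

**Regularity of the design.** Let $T=n^\tau$ for a small constant $\tau>0$. Call an event *overwhelming* if its complement has probability $\exp(-\Omega(T^2))$. We verify three properties.

*Mismatched nodes.* There are none when $L=0$. Otherwise let $E_l$ be the set of rows $i$ with $(A_l\cdots A_1\mathbf 1_S)_i\ne1$, and let $E_0$ be empty. A row can belong to $E_l$ only if its draw from $\nu_{K_l,\varepsilon_l}$ does not sum to $1$, or if one of its positions lies in $E_{l-1}$. Given the earlier layers, these events are independent across rows and have probability at most

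$$\varepsilon_l+K_l|E_{l-1}|/N_{l-1}.$$

For $l\ge2$ we have $K_l\varepsilon_{l-1}\le200\varepsilon_l$. Induction and Chernoff's bound show that $|E_l|\le C\varepsilon_lN_l$ for all $l$, overwhelmingly. There are then at most $Cn^{1-c'}\le s_x$ mismatched nodes.

*Entries.* They are signs if $L\le1$, so let $L\ge2$. Given $S$ and the earlier layers, the rows of $U_l$ are independent, identically distributed and centered. For $l\ge2$, each has the form

$$K_l^{-1/2}\sum_{r=1}^{K_l}y_r\,(U_{l-1})_{\pi_r\cdot},\tag{A.4}$$

where $y\sim\nu_{K_l,\varepsilon_l}$ and $\pi_r$ is uniform in group $r$.

We claim that, overwhelmingly, the entries of $U_l$ have conditional sub-Gaussian norm $O(T^{l-1})$. This is clear for $l=1$. Suppose it holds for some $l<L$. Then, overwhelmingly, all entries of $U_l$ are $O(T^l)$, and all column averages over the $K_{l+1}$ groups are $O(T^l\sqrt{K_{l+1}/N_l})$. Given $y$, an entry of $U_{l+1}$ is a sum of independent terms with total mean

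$$O(T^lK_{l+1}/\sqrt{N_l})=O(T^l).$$

Hoeffding's inequality proves the claim for $l+1$. Hence the entries of $U_L$ are overwhelmingly $O(T^L)$, which is at most $n^\delta$ for small $\tau$.

*Eigenvalues.* Put $\Sigma_0=I_p$ and $\Sigma_l=U_l'U_l/N_l$. In all our row laws, $\mathbf Ey_ry_{r'}=0$ for $r\ne r'$. By (A.4), the conditional second moment matrix of a row of $U_l$ is $\Sigma_{l-1}$.

Replace by zero any row having an entry larger than $CT^l$ in absolute value. Overwhelmingly, no row changes. Since entries are deterministically $n^{O(1)}$, the second moment matrix changes by $o(1)$ in operator norm.

Apply Fact 2 of Section A.6 to each set of $s_b$ columns, with $t=T\sqrt{s_b}$, and take a union bound. Inductively in $l$, all corresponding submatrices of $\Sigma_l-\Sigma_{l-1}$ overwhelmingly have norm

$$O(T^{l+1}s_b/\sqrt{N_l})+o(1)=o(1),$$

provided $\tau$ is small. If $p=s_b^2$, the same argument applies to all $p$ columns with $t=T$.

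Let $G$ be the intersection of these overwhelming events. It depends only on $S$ and the matrices $A_l$. On $G$, we have $(Z,x)\in\mathcal M(s_b,s_x,\Lambda)$ for every $\xi$.

**Fourier coefficients for $L\ge1$.** Fix $\xi$ and set $\sigma^{(L)}=\xi$. For $1\le l<L$, introduce independent uniform vectors $\sigma^{(l)}\in\{\pm1\}^{N_l}$. Define

$$W_1=\text{diag}(\sigma^{(1)})A_1,\qquad W_l=\text{diag}(\sigma^{(l)})A_l\,\text{diag}(\sigma^{(l-1)})\quad(l\ge2).$$

The auxiliary signs cancel in the product, so

$$V=(K_2\cdots K_L)^{-1/2}W_L\cdots W_1.\tag{A.5}$$

Condition on $\sigma^{(l)}$ and on the positions of the nonzero entries. Let $h^{(l)}$ be the density of the signs of $W_l$ relative to independent fair signs. Here $S$ is integrated out if $l=1$, and $\sigma^{(l-1)}$ is integrated out if $l\ge2$. Write $h_t^{(l)}$ for its Fourier part of degree $t$.

A monomial chooses a set $J_i$ of signs from each row $i$. Put $j_i=|J_i|$ and $t=\sum_ij_i$, and call $(j_i)$ its *pattern*. Let $\hat\nu_j$ be the expected product of $j$ distinct coordinates under $\nu_{K_l,\varepsilon_l}$.

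For $l=1$, the Fourier coefficient is

$$\pm\prod_i\hat\nu_{j_i}\cdot\mathbf P\Big(\bigcup_iJ_i\subseteq S\Big).$$

Let $\tilde S$ be an independent copy of $S$. The squared coefficients of a given pattern sum to

$$\prod_i\hat\nu_{j_i}^2\cdot\mathbf E\prod_i\binom{|S\cap\tilde S|}{j_i}\le\mathbf E|S\cap\tilde S|^t\prod_i\frac{\hat\nu_{j_i}^2}{j_i!}\le t^t\prod_i\frac{\hat\nu_{j_i}^2}{j_i!}.\tag{A.6}$$

For the last step, the $r$th factorial moment of $|S\cap\tilde S|$ is at most $(s^2/p)^r\le1$. Its $t$th moment is therefore at most the number of partitions of $[t]$, which is at most $t^t$.

For $l\ge2$, the coefficient is $\pm\prod_i\hat\nu_{j_i}$ if the chosen entries meet every column an even number of times, and is zero otherwise. Evenness requires a pairing of the $t$ entries in which paired entries share a column. Order the elements within each $J_i$. There are at most $t^t$ pairings, and each permits at most $K_l^{t/2}$ assignments of groups. Given the groups, the paired positions coincide with probability $(K_l/N_{l-1})^{t/2}$. Averaged over positions, the squared coefficients of a pattern therefore sum to at most

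$$t^t\left(\frac{K_l}{\sqrt{N_{l-1}}}\right)^t\prod_i\frac{\hat\nu_{j_i}^2}{j_i!}.\tag{A.7}$$

Since $K_1^2=N_0$, this bound also covers $l=1$.

By Lemma A.2, a contributing pattern has $r\le t/4$ nonzero entries, and the product in (A.7) is at most $\varepsilon_l^{2r}\{C/(\varepsilon_lK_l)\}^t$. There are at most $2^t$ compositions of $t$. One with $r$ parts can be placed on the rows in at most $N_l^r$ ways. Using $N_l\varepsilon_l^2\ge1$, we obtain

$$\mathbf E\|h_t^{(l)}\|_2^2\le\left[Ct\left\{\frac{N_l}{(\varepsilon_lN_{l-1})^2}\right\}^{1/4}\right]^t.$$

These norms do not depend on $\sigma^{(l)}$. Apply Markov's inequality with factor $(8L)^t$ for each $l$ and $t$, and with factor $4$ to $\mathbf P(G^c\mid\text{positions})$. The failure probabilities sum to less than $1$. By (A.3), we can thus fix the positions, independently of $\xi$, so that $G$ remains overwhelming and

$$\|h_t^{(l)}\|_2^2\le(Ct\,n^{-\omega})^t\qquad\text{for all }l\text{ and all }t\ge1,\tag{A.8}$$

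where $\omega>0$ is a constant.

**Fourier coefficients for $L=0$.** Here we use randomness in $\xi$. Fix a constant $M$. Partition $[N]$ into blocks of size at most $M$, of which at most $n^{2a-\delta/2}$ are not singletons. Let $\xi$ be a fixed sign vector multiplied by an independent fair sign on each block. Call this an *admissible* law.

Let $h^{(1)}$ be the density of $V$. A Fourier coefficient vanishes unless its pattern has an even total on each block. By Lemma A.1, it also vanishes if a singleton has total $2$.

Put $\Gamma=\max\{n^{a-\delta/4},N^{1/4}\}$. A block with nonzero total $t'$ can then be chosen in at most $\Gamma^{t'}$ ways. The total can be divided within that block in at most $M^{t'}$ ways. Hence at most $(2M\Gamma)^t$ patterns of degree $t$ contribute. By the calculation in (A.6) and Lemma A.1, each contributes at most $t^t(e^4/s)^t$. Since $\Gamma/s=n^{-\Omega(1)}$, (A.8) holds again.

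**Aggregating the layers.** Let $Q$ be the law of (A.5) when all nonzero entries of all $W_l$ are independent fair signs. For $L=0$, let $Q$ be uniform on sign matrices.

Let $f$ be a polynomial of degree at most $D$ in $V$. Both $f$ and $f^2$ have degree at most $2D$ in each layer. By (A.8), Lemma A.3 applies at degree $2D$ with $\zeta^2=4CDn^{-\omega}$. Its error is $o(1)$ if $\eta<\omega/2$.

For $L\ge1$, condition on all $\sigma^{(l)}$ and on $W_2,\dots,W_L$. Replace $W_1$ by fair signs. This changes $\mathbf Ef^2$ and $\mathbf Ef^4$ by factors $1+o(1)$. After the replacement, $\sigma^{(1)}$ enters only $W_2$. We can therefore integrate it out and replace $W_2$ in the same way. Continue through all layers. For $L=0$, a single replacement suffices. With Fact 1, this gives

$$\mathbf Ef^2=(1+o(1))\mathbf E_Qf^2,\qquad\mathbf Ef^4\le2\,\mathbf E_Qf^4\le2\cdot9^{(L+1)D}(\mathbf E_Qf^2)^2.$$

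Take also $\eta<2\tau$. By Cauchy–Schwarz, $\mathbf E[f^2\mathbf 1_{G^c}]=o(1)\mathbf E_Qf^2$. Therefore

$$\mathbf E[f^2\mid G]\ge\mathbf E[f^2\mathbf 1_G]\ge(1-o(1))\,\mathbf E_Qf^2.\tag{A.9}$$

This is uniform in $f$. It holds for every fixed $\xi$ when $L\ge1$, and for every admissible law of $\xi$ when $L=0$.

**Proof of (ii).** Here $Z=V$ and $x=\xi$. Let $\Pi_x$ be the law of $V$ given $G$. For fixed $x$, the network is independent of $Z$. Fix $Y$ and apply (A.9) to $f=\hat\Theta_{ij}(Y,\cdot)-\Theta_{ij}$. By Jensen's inequality,

$$\mathbf E_Qf^2\ge(\bar\Theta_{ij}(Y)-\Theta_{ij})^2.$$

Averaging over $Y$ and over pairs proves (ii).

**Proof of (i).** Take $\xi$ uniform and condition the construction on $G$. We use an information-percolation argument in the spirit of Polyanskiy and Wu (2020).

Generate $Y_{ij}=\mathbf 1\{R_{ij}\le\text{logistic}(\beta+x_ix_j)\}$ from independent uniform variables $R_{ij}$. Call a pair *open* if $R_{ij}\le\text{logistic}(\beta+1)$. Join two distinct types in a graph $H$ if an open pair connects them.

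The edges of $H$ are independent, each with probability at most $Cm/N^2$. The expected number of trees on $M+1$ vertices in $H$ is $O(N(m/N)^M)$, which is $o(1)$ for a large constant $M$. So, with probability $1-o(1)$, every component has size at most $M$. When $L=0$, Markov's inequality also shows that $H$ has at most $n^{2a-\delta/2}-1$ edges with probability $1-o(1)$.

Fix $(R_{ij})$ with these properties, and condition on $\xi$ up to a sign on each component. This determines $Y$ and leaves the component signs independent and fair.

All but an $O(1/N)$ fraction of node pairs have types in different components. For such a pair, $x_ix_j$ is a fair sign. Conditioning on it merges two blocks, and when $L=0$ the resulting law of $\xi$ is admissible. Applying (A.9) for each value of $x_ix_j$, the conditional risk of this entry is at least

$$(1-o(1))\cdot\frac12\sum_{v=\pm1}\mathbf E_Q(\hat\Theta_{ij}-\beta-v)^2\ge1-o(1).$$

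The omitted pairs and events contribute nonnegative loss, so averaging proves (i). ∎

### A.4 Proof of Corollary 3.4

Choose $L\ge1$ so that $y=2^L$ lies in $[a/c,2a/c)$. Then $2^{L-1}c<a$, and

$$\psi_L=2ay-\tfrac23cy^2+\tfrac23c.$$

This function is concave in $y$ and equals $4a^2/(3c)+2c/3$ at both endpoints. If $c\le4a^2/3$, then $c<a$ and this value exceeds $1$. ∎

### A.5 Proof of Theorem 3.5

**The design.** Choose $\max\{1,1/\gamma\}<\lambda<2$ and $\eta>0$ with $\lambda/2+3\eta<1$. Let $k=\lceil(\log n)^\lambda\rceil$, and let $r\asymp(\log n)^{2\eta}$ be odd. Put $h=\lfloor\sqrt{kr}\rfloor$ and $q=r(h+1)$.

Draw one secret set $S$. Give node $i$ its own $r$ samples from Assumption 3, and multiply their last coordinates by $x_i$. The node then holds bits

$$(u_{it},v_{it}),\qquad v_{it}=x_ie_{it}\prod_{j\in S}u_{itj},\qquad t\le r.$$

Its covariates are all products of at most $q$ distinct bits. Thus $\log p\le q\log(r(k+1)+1)=o(\log n)$.

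With probability $1-o(1)$ we have $|S|\ge k/3\ge2q$. Then every nonconstant product of at most $2q$ bits has mean zero. Given $S$, the rows are therefore independent with second moment $I_p$. By Hoeffding's inequality, $Z'Z/n-I_p$ has operator norm $O(p\sqrt{\log n/n})=o(1)$ with probability $1-o(1)$.

**The linear representation.** The parity $\prod_{j\in S}u_j$ is a function of $\sum_{j\in S}u_j$. This sum has at most $h+1$ possible values in $[-\sqrt{kr},\sqrt{kr}]$. Let $g$, of degree at most $h$, interpolate the parity at these values.

Substitute $v_{it}\,g(\sum_{j\in S}u_{itj})$, for $t\le r$, into the multilinear polynomial for majority. The result has degree at most $q$, so it equals $z_i'b$ for a vector $b$ depending only on $S$. It equals $x_i$ if all $r$ sums lie in the interval and most $e_{it}$ equal $1$. The failure probability is at most

$$2re^{-r/2}+e^{-2r(1/2-\rho)^2}=e^{-\Omega(r)}.$$

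Markov's inequality gives the stated bound on the number of mismatched nodes.

By Lagrange's formula, $|g|\le(h+1)(2k)^h$ on $[-k,k]$. So the polynomial is bounded by $(4k)^q$ on the cube, and the same bound holds for its Fourier coefficients $b_j$. Since $p\ge(k/q)^q$ and $q\le k^{1-\Omega(1)}$, we have $\|b\|_\infty\le p^{O(1)}$.

**The reduction.** Build $Z_0$ in the same way from fair bits, and set $\tilde x(Y)=\hat x(Y,Z_0)$. Fix $x$, $Y$, $t$ and the random coins of $\hat x$. Given $nr$ challenge samples, a circuit of size $n^{O(1)}$ can build the design, run $\hat x$, and test whether $\text{Mis}(\hat x)\le t$.

Noisy parity samples yield the law $\Pi_x$, and uniform samples yield the law of $Z_0$. Since $2^{k^\gamma}$ grows faster than any power of $n$, the two acceptance probabilities differ by $o(1)$, uniformly in the fixed quantities. Averaging over $Y$ and the coins completes the proof. ∎

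### A.6 Additional lemmas

We use two published results.

**Fact 1** (O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree at most $D$ in independent fair signs satisfies $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$.

**Fact 2** (Vershynin, 2010, Theorem 5.44). Let $A$ have $N$ independent rows in $\mathbb R^k$, with common second moment $\Sigma$ and squared norms at most $M$. Put $\Delta=t\sqrt{M/N}$. With probability at least $1-ke^{-t^2/C}$,
$$\|A'A/N-\Sigma\|_{\rm op}\le\max\{\|\Sigma\|_{\rm op}^{1/2}\Delta,\ \Delta^2\}.$$

**Lemma A.1 (Moments of a slice).** *Let $1\le u\le\sqrt K$ with $u\equiv K\pmod2$. Let $y$ be uniform among vectors in $\{\pm1\}^K$ with sum $u$, and put $\mu_j=\mathbf Ey_1\cdots y_j$. Then*
$$\mu_2=\frac{u^2-K}{K(K-1)},\qquad|\mu_j|\le\left(\frac{e^3j}K\right)^{j/2},\qquad\frac{\mu_j^2}{j!}\le\left(\frac{e^4}K\right)^j.$$
*If $u=1$, then $\mu_1=1/K$, $\mu_2=-1/K$ and $\mu_3=-3/\{K(K-2)\}$.*

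*Proof.* Expanding $\prod_r(1+wy_r)$ and taking expectations gives

$$\sum_j\binom Kj\mu_jw^j=(1+w)^u(1-w^2)^{(K-u)/2}.$$

The exact values follow by comparing coefficients. On the circle $|w|=\sqrt{j/K}$, the right side has modulus at most $e^{\sqrt j+j/2}\le e^{3j/2}$. Cauchy's estimate and $\binom Kj\ge(K/j)^j$ give the first inequality. The second follows from $j^j\le e^jj!$. ∎

**Lemma A.2 (Three-wise independent signs with a nearly constant sum).** *Let $K$ be odd and $100/K\le\varepsilon\le1/2$. There is an exchangeable law $\nu_{K,\varepsilon}$ on $\{\pm1\}^K$ under which $\sum_ry_r=1$ with probability at least $1-\varepsilon$. Its moments $\hat\nu_j=\mathbf Ey_1\cdots y_j$ satisfy*
$$\hat\nu_1=\hat\nu_2=\hat\nu_3=0,\qquad\frac{\hat\nu_j^2}{j!}\le\varepsilon^2\left(\frac C{\varepsilon K}\right)^j\quad(j\ge4),$$
*where $C$ is absolute.*

*Proof.* Put $g=(1-\varepsilon)/(\varepsilon K)$, so that $1/K\le g\le1/100$. Define

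$$A=\frac{g+3/(K-2)}{1-g}\le5g,\qquad F(\theta)=\theta^2-A\theta-g(1+A).$$

Since $F(-g)=g^2-g<0$, there is a random variable $\theta$ supported on the two real roots of $F$ with mean $-g$. These roots have absolute value at most $A+\sqrt{g(1+A)}\le2\sqrt g<1$. The identities $\mathbf EF(\theta)=\mathbf E\theta F(\theta)=0$ give

$$\mathbf E\theta^2=g,\qquad\mathbf E\theta^3=3g/(K-2).$$

With probability $1-\varepsilon$, draw $y$ uniformly among sign vectors with sum $1$. Otherwise draw $\theta$, and then independent signs with mean $\theta$. Then

$$\hat\nu_j=(1-\varepsilon)\mu_j+\varepsilon\mathbf E\theta^j,$$

which vanishes for $j=1,2,3$ by Lemma A.1. For $j\ge4$,

$$|\hat\nu_j|\le\left(\frac{e^3j}K\right)^{j/2}+\varepsilon\left(\frac4{\varepsilon K}\right)^{j/2}\le2\varepsilon\left(\frac{e^3j}{\varepsilon K}\right)^{j/2}.$$

Square this bound and use $j^j\le e^jj!$. ∎

**Lemma A.3 (Comparison of squared errors).** *Let $Q$ be uniform on a Boolean cube, and let $P$ have density $h$ with Fourier parts $h_t$. Suppose $\|h_t\|_2\le\zeta^t$ for $1\le t\le2D$, where $D\ge1$ and $\zeta\sqrt D\le1/2$. Every polynomial $f$ of degree at most $D$ satisfies*
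$$|\mathbf E_Pf^2-\mathbf E_Qf^2|\le2e^2\zeta\sqrt D\ \mathbf E_Qf^2.$$

*Proof.* Since $f^2$ has degree at most $2D$, the difference equals $\sum_{t=1}^{2D}\mathbf E_Q[h_tf^2]$. Hölder's inequality and Fact 1 give

$$|\mathbf E_Q[h_tf^2]|\le\|h_t\|_{D+1}\|f\|_{2+2/D}^2\le(\zeta\sqrt D)^t(1+2/D)^D\|f\|_2^2.$$

Use $(1+2/D)^D\le e^2$ and sum the geometric series. ∎
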